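# SHARP CONVERGENCE OF NEWTON-LIKE METHODS IN HILBERT SPACE UNDER CENTER CONDITIONS ALONE, WHEN THE APPROXIMATE DERIVATIVE IS ANALYTIC

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the method $x_{n+1}=x_n-A(x_n)^{-1}F(x_n)$ in a complex Hilbert space when $A$ is holomorphic. The operator $F$ need not be analytic or even differentiable. We show that the Lipschitz or Hölder condition on $F'$ used by Dennis, Yamamoto and Argyros can then be deleted. Suppose that their two center conditions hold on the ball at whose boundary the two bounds add up to one. Then, for all Hölder exponents, the method converges whenever the constants guarantee a solution in that ball, and our error bounds are attained. The same is true in $C(S)$ under an entrywise bound on $A$. In Hilbert space we also prove a sharp theorem for accretive holomorphic $A$, and a local theorem.

**Keywords:** Newton-like method, majorizing sequence, center-Hölder condition, holomorphic operator, Schwarz–Pick lemma, radius of convergence.

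**Mathematics Subject Classification:** 65J15, 47J25, 46G20.

## 1. Introduction

We consider the equation

$$F(x)=0, \tag{1}$$

where $F$ maps a ball of a Banach space $X$ into a Banach space $Y$, and the Newton-like method

$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n)\qquad(n\ge0). \tag{2}$$

The operator $A(x)\in L(X,Y)$ is a substitute for $F'(x)$. We write $\Gamma=A(x_0)^{-1}$, and we denote open and closed balls by $U(x,r)$ and $\overline U(x,r)$.

Extending the work of Dennis [6] and Yamamoto [14], Argyros [1] analyzed (2) under the conditions

$$\|\Gamma F(x_0)\|\le\eta, \tag{3}$$
$$\|\Gamma[F'(x)-F'(y)]\|\le K\|x-y\|^{\lambda_1}, \tag{4}$$
$$\|\Gamma[F'(x)-A(x)]\|\le M\|x-x_0\|^{\lambda_2}+\mu, \tag{5}$$
$$\|\Gamma[A(x)-A(x_0)]\|\le L\|x-x_0\|^{\lambda_3}+\ell, \tag{6}$$

with $\lambda_i\in[0,1]$. For small enough $\eta$, a solution exists by (3) and the center conditions (5), (6) alone. The constant $K$, which can be arbitrarily larger than the others, is needed only to make (2) converge. One therefore wants to know how far its role can be reduced.

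For Newton's method in the Lipschitz case, [1] replaces Kantorovich's condition $2K\eta\le1$ [10] by $(K+L)\eta\le1$, and [2] weakens this further. The solvability condition is $2L\eta\le1$. Without $K$, Gutiérrez and Hernández [8] obtain convergence for $L\eta\le0.168\ldots$, and Dubin [7] for $L\eta\le0.171\ldots$. In the Hölder case the gap between solvability and convergence is known as the "terra incognita" [4], [5].

We close this gap for method (2) when $X$ is a complex Hilbert space and $A$ is holomorphic. Let $R>0$ satisfy

$$\ell+LR^{\lambda_3}+\mu+MR^{\lambda_2}=1, \tag{7}$$

let $A$ be holomorphic on $U(x_0,R)$, and let (3), (5), (6) hold there. We prove that (2) converges if

$$\eta\le R\left[\frac{\ell+LR^{\lambda_3}}2+\frac{\lambda_2}{1+\lambda_2}MR^{\lambda_2}\right]. \tag{8}$$

The main features of the result are these.

1. Condition (4) is not used, and for any larger $\eta$ there may be no solution in the ball.
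2. Only $A$ has to be analytic. The operator $F$ may contain a nondifferentiable term with a general modulus.
3. The error bounds are those which the majorant method of [15], [3] gives when $A$ satisfies a full Lipschitz condition, with the center constant in place of the Lipschitz constant.

Analyticity does not supply that Lipschitz condition. For $0<c<1$, the function $b(z)=z(z-c)/(1-cz)$ satisfies $|b(z)|\le|z|$ in the unit disc, while $b'(c)=c/(1-c^2)$ can be arbitrarily large. Our argument is therefore different from Smale's theory [13], which bounds the higher derivatives. We split the residual into two parts and measure one of them in a norm that moves with the iterate. Moving norms are familiar from Nesterov and Nemirovskii [11]. Ours come from the operator Möbius transformations of Potapov and Harris [9].

## 2. Semilocal Convergence Analysis of Newton-like Methods

We begin with the majorizing sequence. Throughout, $R>0$, $\eta>0$, and $a:[0,R]\to[0,\infty)$ is continuous and nondecreasing. Let $q\in[0,1]$ and assume

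$$a(t)\ge(1-q)\,t/R\qquad(0\le t\le R). \tag{9}$$

This is no restriction if $q=1$. It also holds if $a$ is concave and $q+a(R)\ge1$. Put

$$k(t)=1-qt/R,\qquad f(t)=\eta-\int_0^t\big(k(\tau)-a(\tau)\big)\,d\tau, \tag{10}$$

$$t_0=0,\qquad \Delta_n=f(t_n)/k(t_n),\qquad t_{n+1}=t_n+\Delta_n. \tag{11}$$

**Lemma 1.** *Assume (9), and suppose that $f$ has a zero in $[0,R]$. Then $\{t_n\}$ increases strictly to the smallest zero $t^*$, and*

$$f(t_{n+1})=\int_{t_n}^{t_{n+1}}\big(k(t_n)-k(\tau)+a(\tau)\big)\,d\tau. \tag{12}$$

*If $R=1$ and $\kappa_n=(1-q)t_n/(1-t_n)$, then*

$$(1-t_{n+1})\Delta_{n+1}\ge\tfrac12\Delta_n^2\max\{1,\kappa_n+\tfrac12\}\qquad(n\ge1). \tag{13}$$

**Proof.** If $t_n<t^*$, then
$$0<f(t_n)=\int_{t_n}^{t^*}(k-a)\le k(t_n)(t^*-t_n),$$
so $t_n<t_{n+1}\le t^*$. Identity (12) follows from (11). Its right side is positive, so $t_{n+1}<t^*$. Since $f(t_n)\le\Delta_n\to0$, the limit is $t^*$.

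Now let $R=1$ and $n\ge1$. Write $u=1-t_n$, $\Delta=\Delta_n$ and $\kappa=\kappa_n$, so that $k(t_n)=(1+\kappa)u$. By (9), $k(\tau)-a(\tau)\le1-\tau$. Hence $f(t_n)\le u^2/2$, that is, $u\ge2(1+\kappa)\Delta$. From (12) and (9),

$$f(t_{n+1})\ge\kappa u\Delta+\tfrac12\Delta^2\ge\tfrac12\Delta^2(1+2\kappa)^2.$$

The convex function $f-\eta k$ is nonpositive at $0$ and at $t^*$, so $\Delta\le\eta\le t_n$. Thus $t_{n+1}\le2t_n$. Also $1-t_{n+1}\ge u/2$, and so $\kappa_{n+1}\le4\kappa$. Therefore

$$(1-t_{n+1})\Delta_{n+1}=\frac{f(t_{n+1})}{1+\kappa_{n+1}}\ge\frac{\Delta^2}2\cdot\frac{(1+2\kappa)^2}{1+4\kappa},$$

which implies (13). ∎

For a contraction $P$ on a Hilbert space, put $D_P=(I-P^*P)^{1/2}$. The next lemma is a form of the classical operator Schwarz–Pick lemma (see [9]). We include a proof because the exact constants matter.

**Lemma 2.** *Let $X$ be a complex Hilbert space, and let $\Phi$ be a holomorphic $L(X)$-valued function on the unit disc with $\|\Phi\|\le1$. Let $P=\Phi(0)$ and $Q=\Phi(\zeta_1)$, where $\|P\|<1$ and $|\zeta_1|\le\rho<1$. Then $\|Q\|<1$, and for all $v\in X$*

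$$\|D_{Q^*}^{-1}(Q-P)v\|\le\frac{\rho}{\sqrt{1-\rho^2}}\,\|D_Pv\|, \tag{14}$$

$$\|D_{Q^*}^{-1}v\|\le\frac{1+\rho\|P\|}{\sqrt{1-\rho^2}}\,\|D_{P^*}^{-1}v\|. \tag{15}$$

**Proof.** Put $V=(I-\Phi P^*)D_{P^*}^{-1}$ and $W=(\Phi-P)D_P^{-1}$. Both are holomorphic, and $V$ is invertible. Using $D_P^{-1}P^*=P^*D_{P^*}^{-1}$ and expanding, we find

$$VV^*-WW^*=I-\Phi\Phi^*,\qquad V+WP^*=D_{P^*}.$$

By the first identity, $C=V^{-1}W$ satisfies $\|C\|\le1$. Since $C(0)=0$, the Schwarz lemma gives $\|C(\zeta_1)\|\le\rho$. At $\zeta_1$ we therefore have $I-QQ^*\ge(1-\rho^2)VV^*$. Hence $\|Q\|<1$ and

$$\|D_{Q^*}^{-1}v\|\le(1-\rho^2)^{-1/2}\|V^{-1}v\|.$$

It remains to use $V^{-1}(Q-P)=CD_P$ and $V^{-1}=(I+CP^*)D_{P^*}^{-1}$. ∎

**Lemma 3.** *Let $X$ be a complex Hilbert space or the complex space $C(S)$, with $S$ compact. Suppose*

$$\|x\|\le t,\qquad\|y-x\|\le t'-t,\qquad t'<1, \tag{16}$$

*and put $\rho=(t'-t)/(1-tt')$.*

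(a) *There is a holomorphic map $\gamma$ from the unit disc into $U(0,1)$ with $\gamma(0)=x$ and $\gamma(\zeta_1)=y$ for some $|\zeta_1|\le\rho$.*

(b) *Let $X$ be a Hilbert space, and let $B:U(0,1)\to L(X)$ be holomorphic with $\|B\|\le1$ and $B(0)=0$. Then $\|B(x)\|\le\|x\|$, and the norms*

$$|v|_{x,t}=\sqrt{1-t^2}\,\|D_{B(x)^*}^{-1}v\|$$

*satisfy*

$$|v|_{y,t'}\le|v|_{x,t},\qquad \big|(B(y)-B(x))v\big|_{y,t'}\le(t'-t)\,\frac{\|D_{B(x)}v\|}{\sqrt{1-t^2}}. \tag{17}$$

**Proof.** (a) We may assume $x\ne y$. In a Hilbert space, the complex line through $x$ and $y$ meets $U(0,1)$ in a disc $\{p+\zeta e:|\zeta|<c\}$, where $\|e\|=1$, $p\perp e$ and $c^2=1-\|p\|^2$. Its Poincaré metric is

$$\frac{c\,|d\zeta|}{c^2-|\zeta|^2}\le\frac{|d\zeta|}{1-\|p+\zeta e\|^2}.$$

So the segment from $x$ to $y$ has hyperbolic length at most $\int_t^{t'}(1-\tau^2)^{-1}d\tau=\operatorname{artanh}\rho$. Take for $\gamma$ a conformal map onto this disc with $\gamma(0)=x$.

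In $C(S)$, the case $X=\mathbf C$ shows pointwise that $w=(y-x)/(\rho(1-\bar xy))$ has norm at most one. Take $\gamma(\zeta)=(x+\zeta w)/(1+\zeta\bar xw)$ and $\zeta_1=\rho$.

(b) The first claim is the Schwarz lemma. For (17), apply Lemma 2 to $B\circ\gamma$ and use

$$1-\rho^2=\frac{(1-t^2)(1-t'^2)}{(1-tt')^2},\qquad 1+\rho t=\frac{1-t^2}{1-tt'}.\qquad∎$$

We can now state the main theorem. For given $x$ and $y$ we write $x_\sigma=x+\sigma(y-x)$.

**Theorem 1.** *Let $X$ be a complex Hilbert space and $Y$ a complex Banach space. Assume:*

(a) *the hypotheses of Lemma 1 hold;*

(b) *$A:U(x_0,R)\to L(X,Y)$ is holomorphic, $\Gamma=A(x_0)^{-1}$ exists, and*

$$\|\Gamma[A(x)-A(x_0)]\|\le q\qquad(x\in U(x_0,R)); \tag{18}$$

(c) *$F:\overline U(x_0,t^*)\to Y$ is continuous, (3) holds, and for $x,y\in U(x_0,t^*)$*

$$\Big\|\Gamma\Big[F(y)-F(x)-\int_0^1A(x_\sigma)(y-x)\,d\sigma\Big]\Big\|\le\|y-x\|\int_0^1a(\|x_\sigma-x_0\|)\,d\sigma. \tag{19}$$

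*Then the iterates (2) are well defined, remain in $U(x_0,t^*)$, and converge to a solution $x^*$ of (1), which is the only solution in $\overline U(x_0,t^*)$. For all $n\ge0$,*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x_n-x^*\|\le t^*-t_n. \tag{20}$$

By the mean value inequality, (19) holds if $F$ is Fréchet differentiable over the reals and $\|\Gamma[F'(x)-A(x)]\|\le a(\|x-x_0\|)$. It also holds if $F=F_1+F_2$, where $F_1'=A$ and $\Gamma F_2$ has Lipschitz constant $a(t)$ on each ball $U(x_0,t)$.

**Proof.** After translating, scaling and multiplying by $\Gamma$, we may assume $x_0=0$, $R=1$, $Y=X$ and $A(0)=I$. Then $A=I-qB$ with $B$ as in Lemma 3(b); take $B=0$ if $q=0$. In particular $A(x)$ is invertible on $U(0,1)$.

Put $T(x)=x-F(x)$ and $\omega(t)=qt+a(t)$. By (19) and continuity,

$$\|T(y)-T(x)\|\le\|y-x\|\int_0^1\omega(\|x_\sigma\|)\,d\sigma\qquad(x,y\in\overline U(0,t^*)). \tag{21}$$

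We show by induction on $n\ge1$ that $\|x_n\|\le t_n$ and that $F(x_n)=g_n+h_n$, where

$$\|g_n\|+|h_n|_{x_n,t_n}\le f(t_n),\qquad |h_n|_{x_n,t_n}\le\tfrac32\,q(1-t_n)\Delta_n. \tag{22}$$

We have $\|x_1\|\le\eta=t_1$. Since $F(x_1)=T(0)-T(x_1)$, (21) gives $\|F(x_1)\|\le\int_0^\eta\omega=f(t_1)$. So (22) holds for $n=1$ with $h_1=0$.

Assume the claim for $n$. Drop the index $n$, mark the index $n+1$ by $+$, and put

$$u=1-t,\qquad k=k(t)=(1+\kappa)u,\qquad d=x_+-x,\qquad s=\|d\|.$$

If $d=0$, then $F(x_+)=0$ and there is nothing to prove. Let $d\neq0$.

*Step 1: the length of the step.* Put

$$m=s^{-2}\operatorname{Re}\langle B(x)d,d\rangle\in[-t,t],\qquad Z=s\sqrt{\frac{1-m^2}{1-t^2}}\ \ge s.$$

Both $\|B(x)d\|$ and $\|B(x)^*d\|$ are at least $|m|s$. Hence

$$\max\{\|D_{B(x)}d\|,\|D_{B(x)^*}d\|\}\le Z\sqrt{1-t^2}. \tag{23}$$

In particular $|\langle h,d\rangle|\le|h|_{x,t}Z$. Since $uZ^2\le(1-m)s^2$,

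$$\operatorname{Re}\langle A(x)d,d\rangle=(1-q)s^2+q(1-m)s^2\ge ks^2+qu(Z^2-s^2).$$

On the other hand $A(x)d=-g-h$, so (22) gives

$$\operatorname{Re}\langle A(x)d,d\rangle\le\|g\|s+|h|_{x,t}Z\le k\Delta s+\tfrac32qu\Delta(Z-s).$$

Comparing the two estimates, we obtain

$$qu\,(Z-s)\big(Z+s-\tfrac32\Delta\big)\le ks(\Delta-s). \tag{24}$$

If $s>\Delta$, the left side is nonnegative and the right side is negative. Hence $s\le\Delta$ and $\|x_+\|\le t_+$.

*Step 2: the new residual.* We have $F(x_+)=g_++h_+$, where

$$g_+=F(x_+)-F(x)-\int_0^1A(x+\sigma d)d\,d\sigma,\qquad h_+=-q\int_0^1\big(B(x+\sigma d)-B(x)\big)d\,d\sigma.$$

Apply the second inequality in (17) from $(x,t)$ to $(x+\sigma d,t+\sigma s)$. Then apply the first from there to $(x_+,t_+)$. With (23), this bounds the norm $|\cdot|_{x_+,t_+}$ of the last integrand by $\sigma sZ$. Using also (19), we get

$$\|g_+\|\le\int_t^{t+s}a,\qquad |h_+|_{x_+,t_+}\le\tfrac12qsZ. \tag{25}$$

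*Step 3: the first inequality in (22).* By (12), $f(t_+)=\int_t^{t+\Delta}a+\frac12q\Delta^2$. If $Z+s\le2\Delta$, then $sZ\le\Delta^2$ and (25) suffices.

Otherwise $Z+s-\frac32\Delta>\frac12\Delta$. Then (24) and $s\le\Delta\le u$ give

$$\tfrac12qs(Z-s)\le(1+\kappa)\frac{s^2}{\Delta}(\Delta-s)\le(s+\kappa u)(\Delta-s).$$

By (9) and $\kappa u=(1-q)t$,

$$f(t_+)-\int_t^{t+s}a-\tfrac12qs^2=\int_s^\Delta\big(a(t+\tau)+q\tau\big)d\tau\ge(s+\kappa u)(\Delta-s).$$

Thus $\int_t^{t+s}a+\frac12qsZ\le f(t_+)$ in this case also.

*Step 4: the second inequality in (22).* Since $uZ^2\le s^2$,

$$(1-q)u\,(Z-s)\big(Z+s-\tfrac32\Delta\big)\le(1-q)u(Z^2-s^2)\le(1-q)ts^2=\kappa us^2.$$

Add this to (24) and divide by $u$. The result simplifies to

$$Z\big(Z-\tfrac32\Delta\big)\le\big(\kappa-\tfrac12\big)s\Delta.$$

If $Z>\frac32\Delta$, it follows that $\kappa>\frac12$ and, because $s\le Z$, that $Z\le(\kappa+1)\Delta$. So in all cases

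$$Z\le\tfrac32\Delta\max\{1,\kappa+\tfrac12\}.$$

By $s\le\Delta$ and (13), $\frac12qsZ\le\frac32q(1-t_+)\Delta_+$. This finishes the induction.

*Step 5: convergence and uniqueness.* We have proved $\|x_{n+1}-x_n\|\le\Delta_n$ for all $n$. Hence $\{x_n\}$ has a limit $x^*$, and (20) holds. Also $\|F(x_n)\|\le2\Delta_n\to0$, so $F(x^*)=0$.

Let $y^*\in\overline U(0,t^*)$ be any solution. Put $z_j=T^j(0)$, $r_0=0$ and $r_{j+1}=\eta+\int_0^{r_j}\omega$, so that $r_j$ increases to $t^*$. By induction, (21) gives $\|z_j\|\le r_j$ and $\|y^*-z_j\|\le t^*-r_j$. Thus every solution in the ball equals $\lim z_j$. ∎

The condition on $f$ and the bounds (20) cannot be improved.

**Proposition 1.** *Assume (9) and $a(0)\le1$, and put $a(t)=a(0)$ for $t<0$. Let $X=Y=\mathbf C$, $x_0=0$, and*

$$A(z)=k(z),\qquad F(z)=-\eta+\int_0^zk(\zeta)\,d\zeta-\int_0^{\operatorname{Re}z}a(\tau)\,d\tau. \tag{26}$$

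*Then $F$ is continuously differentiable over the reals, $\|F'(z)-A(z)\|\le a(|z|)$, and (3) and (18) hold. If $f$ has a zero in $[0,R]$, equality holds in (20) for all $n$. If it has none, then (1) has no solution in $\overline U(0,R)$.*

**Proof.** The first assertions are immediate. On $[0,R]$ we have $F=-f$, so $x_n=t_n$ when $f$ has a zero. On $[-R,0]$ we have $k\ge1\ge a$, so $F\le-\eta$. Finally,

$$\operatorname{Im}F(z)=\operatorname{Im}z\int_0^1\operatorname{Re}k(\operatorname{Re}z+i\sigma\operatorname{Im}z)\,d\sigma,$$

and $\operatorname{Re}k>0$ in the open disc. Hence all zeros of $F$ are real. ∎

**Corollary 1.** *Let $X$ be a complex Hilbert space, and let $R$ satisfy (7). Let $A$ be holomorphic on $U(x_0,R)$. Let $F$ be continuous on $\overline U(x_0,R)$ and Fréchet differentiable over the reals in its interior, and let (3), (5), (6) hold there.*

*If (8) holds, then the conclusions of Theorem 1 hold with $q=\ell+LR^{\lambda_3}$ and $a(t)=\mu+Mt^{\lambda_2}$. If (8) fails, there is such a pair $F,A$ on $\mathbf C$ for which (1) has no solution in $\overline U(x_0,R)$.*

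**Proof.** The function $a$ is concave and $q+a(R)=1$, so (9) holds. The function $f$ is nonincreasing on $[0,R]$, and $f(R)\le0$ is exactly (8). Apply Theorem 1 and Proposition 1. The pair (26) satisfies (6), because $qt/R\le\ell+Lt^{\lambda_3}$ on $[0,R]$ by concavity. ∎

**Remark 1.** Let all exponents equal one. The condition in [14], restated as Theorem 3 of [1], is

$$2\max\{K,L+M\}\,\eta\le(1-\mu-\ell)^2.$$

Condition (8) becomes

$$2(L+M)\,\eta\le(1-\mu)(1-\mu-\ell).$$

In exchange we need a Hilbert norm and an analytic $A$. We also need the bound on $A$ throughout $U(x_0,R)$, which is larger than $U(x_0,t^*)$ when (8) is strict.

**Remark 2.** For Newton's method with holomorphic $F$, take $A=F'$, $q=1$ and $a=0$. Convergence follows if $\|\Gamma F'(x)-I\|\le1$ on a ball $U(x_0,R)$ with $R\ge2\eta$. Here $\{t_n\}$ is Kantorovich's sequence for the constant $1/R$, which converges quadratically when $R>2\eta$.

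Under a center-Hölder condition on $U(x_0,2\eta)$, it therefore suffices that $L\eta^\lambda\le2^{-\lambda}$. This contains the whole range $L\eta^\lambda\le(\lambda/(1+\lambda))^\lambda$ in which the "terra incognita" of [4], [5] lies.

**Remark 3.** The proof evaluates $F$ only at points generated by $F$ and $A$ from $x_0$, and on segments between them and a solution. Theorem 1 therefore applies in a real Hilbert space if $\Gamma A$ extends holomorphically to the ball of radius $R$ in the complexification and satisfies (18) there. No extension of $F$ is required.

Integral equations and interval methods are usually treated in the maximum norm. There we use an entrywise form of (18).

**Theorem 2.** *Theorem 1 remains true for the complex space $X=C(S)$, with $S$ compact, if (18) is replaced by a representation*

$$(\Gamma A(x)v)(i)=v(i)-\int_S\beta_{ij}(x)\,v(j)\,dm_i(j)\qquad(i\in S). \tag{27}$$

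*Here each $m_i$ is a positive Borel measure of mass at most $q$. The function $\beta_{ij}(x)$ is Borel in $j$ and holomorphic in $x\in U(x_0,R)$, with $|\beta_{ij}|\le1$ and $\beta_{ij}(x_0)=0$.*

For $X=\mathbf C^N$, this says that $\sum_j\sup_x|(\Gamma A(x)-I)_{ij}|\le q$ for each row $i$.

**Proof.** Normalize as before, and let $\beta$ be one of the functions $\beta_{ij}$. Then $|\beta(x)|\le\|x\|$, so $A(x)$ is invertible and (21) holds.

Under (16), Lemma 3(a) and the scalar Schwarz–Pick lemma give $\beta(y)=(b+c)/(1+\bar bc)$, with $b=\beta(x)$ and $|c|\le\rho$. We have

$$|1+\bar bc|-|b+c|=\frac{(1-|b|^2)(1-|c|^2)}{|1+\bar bc|+|b+c|}\ge(1-|b|)(1-|c|).$$

It follows that

$$\frac{|\beta(y)-\beta(x)|}{1-|\beta(y)|}\le\frac{\rho(1+t)}{1-\rho}=\frac{t'-t}{1-t'},\qquad\text{and hence}\qquad\frac{1-|\beta(x)|}{1-t}\le\frac{1-|\beta(y)|}{1-t'}. \tag{28}$$

We prove for $n\ge1$ that $\|x_n\|\le t_n$ and

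$$|F(x_n)(i)|\le\Delta_n\Big(1-\int_S|\beta_{ij}(x_n)|\,dm_i(j)\Big)\qquad(i\in S). \tag{29}$$

For $n=1$ the right side is at least $f(t_1)$, which bounds $\|F(x_1)\|$ by (21).

Assume the claim for $n$. Evaluating $A(x)d=-F(x)$ at a point where $|d|$ is largest gives $\|d\|\le\Delta$. Use (28) with the intermediate pair $(x+\sigma d,t+\sigma\Delta)$, and then (13):

$$\Delta\int_0^1|\beta(x+\sigma d)-\beta(x)|\,d\sigma\le\frac{\Delta^2}2\cdot\frac{1-|\beta(x_+)|}{1-t_+}\le\frac{\Delta^2}2+\Delta_+\big(t_+-|\beta(x_+)|\big).$$

Integrate against $m_i$ and add the bound $\int_t^{t_+}a$ from (19). By (12),

$$|F(x_+)(i)|\le f(t_+)+qt_+\Delta_+-\Delta_+\int_S|\beta_{ij}(x_+)|\,dm_i(j).$$

Since $f(t_+)+qt_+\Delta_+=\Delta_+$, this is (29) for $n+1$. Step 5 of the previous proof now applies unchanged. ∎

In Hilbert space, $A(x)$ need not stay close to $A(x_0)$ at all. A one-sided condition is enough.

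**Theorem 3.** *Define $f$ and $\{t_n\}$ as in (10), (11), but with $k(t)=(R-t)/(R+t)$, and suppose that $f$ has a smallest zero $t^*<R$. Let $X$ be a complex Hilbert space, and assume (b) and (c) of Theorem 1 with (18) replaced by*

$$\operatorname{Re}\langle\Gamma A(x)v,v\rangle\ge0\qquad(x\in U(x_0,R),\ v\in X). \tag{30}$$

*Then the conclusions of Theorem 1 hold. Condition (9) is not needed. For $a=0$, the hypothesis on $f$ reads $\eta<(2\log2-1)R$.*

**Proof.** The first paragraph of the proof of Lemma 1 applies to this strictly decreasing $k$. Normalize as before, and put $H_x=\frac12(A(x)+A(x)^*)$.

Under (16), Lemma 3(a) and Harnack's inequality give

$$H_y\ge\frac{1-\rho}{1+\rho}H_x=\frac{k(t')}{k(t)}H_x.$$

Since $H_0=I$, we have $H_x\ge k(t)I$ whenever $\|x\|\le t$, so $A(x)$ is invertible. The norms $N_{x,t}(v)=k(t)^{1/2}\|H_x^{-1/2}v\|$ thus satisfy

$$N_{y,t'}(v)\le N_{x,t}(v)\le\|v\|.$$

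The function $B=2(I+A)^{-1}-I$ vanishes at $0$, and

$$I-B^*B=4(I+A^*)^{-1}H(I+A)^{-1},\qquad I-BB^*=4(I+A)^{-1}H(I+A^*)^{-1}.$$

So Lemma 3(b) applies to it. Moreover,

$$B(y)-B(x)=-2(I+A(y))^{-1}\big(A(y)-A(x)\big)(I+A(x))^{-1}.$$

With these identities, the second inequality in (17) becomes

$$N_{y,t'}\big((A(y)-A(x))v\big)\le\big(k(t)-k(t')\big)\,k(t)^{-1/2}\|H_x^{1/2}v\|. \tag{31}$$

Suppose $\|x\|\le t$ and $N_{x,t}(F(x))\le f(t)$, as is the case for $n=0$. From $\|H_x^{1/2}d\|^2=-\operatorname{Re}\langle F(x),d\rangle$ we get

$$\|d\|\le k(t)^{-1/2}\|H_x^{1/2}d\|\le\Delta.$$

Write $F(x_+)=g_++\int_0^1(A(x+\sigma d)-A(x))d\,d\sigma$, with $g_+$ as in Step 2. Use (19), and use (31) with $(y,t')=(x+\sigma d,t+\sigma\Delta)$. This gives

$$N_{x_+,t_+}(F(x_+))\le\int_t^{t_+}\big(a(\tau)+k(t)-k(\tau)\big)d\tau=f(t_+).$$

By induction (20) holds. Since $x^*\in U(0,1)$, we have $F(x^*)=-\lim A(x_n)(x_{n+1}-x_n)=0$.

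For distinct $x,y\in\overline U(0,t^*)$, (19) and continuity give

$$\operatorname{Re}\langle F(y)-F(x),y-x\rangle\ge\|y-x\|^2\int_0^1(k-a)(\|x_\sigma\|)\,d\sigma.$$

The open segment lies in $U(0,t^*)$, and $k-a=-f'>0$ on $[0,t^*)$ by convexity of $f$. So the right side is positive, which proves uniqueness. ∎

Theorem 3 is also sharp. With the new $k$ and $a(0)\le1$, the pair (26) satisfies (30). The proof of Proposition 1 shows that it attains (20), and that it has no solution in $U(0,R)$ when $f$ has no zero in $[0,R)$.

**Example 1.** Analyticity of $A$ cannot be replaced by Lipschitz continuity. Let $X=Y=\mathbf R$, $x_0=0$, $\frac13<\eta\le\frac12$ and $s=\eta^2/(2-2\eta)$. Put $b(x)=x$ for $x\le\eta$, and $b(x)=\eta$ for $x\ge\eta+s$. On $[\eta,\eta+s]$, let $b$ be piecewise linear with values in $[-\eta,\eta]$, end values $\eta$ and mean $2\eta-1$.

Let $F(x)=-\eta+\int_0^x(1-b)$ and $A=F'$. Then $|A(x)-1|\le|x|$, so (7) and (8) hold with $L=R=1$. However,

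$$F(\eta)=-\eta^2/2,\qquad F(\eta+s)=\eta^2/2,$$

and $F'=1-\eta$ at both points. The iterates alternate between $\eta$ and $\eta+s$.

**Example 2.** Consider Newton's method for $x^3=\alpha$, $0<\alpha<1$, from $x_0=1$, so that $\eta=(1-\alpha)/3$. The criterion of [1] gives convergence for $\alpha\ge0.464\ldots$.

Since $|z^2-1|\le1$ on $U(1,\sqrt2-1)$, Theorem 1 covers $\alpha\ge(5-3\sqrt2)/2=0.378\ldots$. Since $\operatorname{Re}z^2\ge0$ on $U(1,1/\sqrt2)$, Theorem 3 covers $\alpha\ge0.181$.

**Example 3.** In $C[0,1]$ consider

$$x(\xi)=y(\xi)+\int_0^1G(\xi,\tau)\Big[\varphi(x(\tau))+\tfrac12(1-q)\,x(\tau)|x(\tau)|\Big]d\tau,$$

where $G$ is continuous and $\int_0^1|G(\xi,\tau)|\,d\tau\le1$. Let $\varphi$ be holomorphic in the unit disc, with $\varphi(0)=\varphi'(0)=0$ and $|\varphi'|\le q\le1$. Form $A(x)$ by differentiating the equation without its nonanalytic term.

Theorem 2 applies with $x_0=0$, $R=1$, $\eta=\frac12$ and $a(t)=(1-q)t$. So (2) converges whenever $\|y\|\le\frac12$. The function $\varphi'$ need not even be uniformly continuous.

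**Remark 4.** We do not know whether Corollary 1 holds when $F$ is holomorphic and $A$ is arbitrary. We make no claim for other Banach spaces, or for $C(S)$ under (18) alone.

## 3. Local Analysis of Newton-like Methods

The Lipschitz constant can be removed from the local theory as well.

**Theorem 4.** *Let $X$ be a complex Hilbert space, let $F$ be defined on $U(x^*,R)$, and let $F(x^*)=0$. Assume:*

(a) *$A$ is holomorphic on $U(x^*,R)$, $A(x^*)$ is invertible, and $\|A(x^*)^{-1}A(x)-I\|\le1$ on this ball;*

(b) *(19) holds on this ball, with $x_0$ and $\Gamma$ replaced by $x^*$ and $A(x^*)^{-1}$;*

(c) *$\|x_0-x^*\|\le r$, where $0<r<R$ and*

$$\frac{3r}{2R}+\frac1r\int_0^ra(\tau)\,d\tau<1. \tag{32}$$

*Then the iterates (2) are well defined and converge to $x^*$, and the errors $e_n=\|x_n-x^*\|$ satisfy*

$$e_{n+1}\le\frac{e_n^2/(2R)+\int_0^{e_n}a(\tau)\,d\tau}{1-e_n/R}. \tag{33}$$

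**Proof.** Normalize so that $x^*=0$, $R=1$ and $A=I-B$ with $B(0)=0$. For a unit vector $e$, write $B(\zeta e)=\zeta G(\zeta)$, where $G$ is holomorphic and $\|G\|\le1$. We first show that

$$\big\|A(ze)^{-1}\big(B(ze)-B(we)\big)\big\|\le c:=\frac{z-w}{1-z}\qquad(0<w<z<\tfrac23). \tag{34}$$

Put $P=G(w)$, $Q=G(z)$ and $\Lambda=(z-w)^2/((1-z^2)(1-w^2))$. For all $v,h\in X$,

$$\|Q(v+h)-Ph\|^2\le\|v\|^2+\Lambda\big(\|h\|^2-\|Ph\|^2\big). \tag{35}$$

To see this, suppose first that $\|P\|<1$. Applying (14) after an automorphism of the disc gives $(Q-P)h=D_{Q^*}v'$ with $\|v'\|^2\le\Lambda\|D_Ph\|^2$. The operator $(v,v')\mapsto Qv+D_{Q^*}v'$ has norm one, so (35) follows. In general, apply this to $\theta G$ and let $\theta\uparrow1$.

Let $\|h\|=1$, $v=A(ze)^{-1}(B(ze)-B(we))h$ and $N=\|v\|$. Put $p=Q(v+h)$, $p'=Ph$ and $\xi=\|p'\|\le1$. Then $v=zp-wp'$. Hence $z\|p\|\le N+w\xi$ and

$$N^2=zw\|p-p'\|^2+(z-w)\big(z\|p\|^2-w\xi^2\big).$$

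By (35),

$$N^2\le\Psi(\xi):=zwN^2+zw\Lambda(1-\xi^2)+(z-w)\Big(\frac{(N+w\xi)^2}z-w\xi^2\Big).$$

Suppose $N>c$. Then throughout $[0,1]$,

$$\frac{\Psi'}{2w}\ge(z-w)c-z\Lambda=\Lambda\big(1-w^2(1+z)\big)>0.$$

Thus $N^2\le\Psi(1)$, which rearranges to $(N-(z-w))^2\le z^2N^2$. This gives $N\le c$, a contradiction. So (34) holds.

Now let $x_n=ze$ with $0<z\le r<\frac23$. By (b),

$$x_{n+1}=A(x_n)^{-1}\Big[\int_0^1\big(B(\sigma x_n)-B(x_n)\big)x_n\,d\sigma-g\Big],\qquad\|g\|\le\int_0^za.$$

Together with (34) and $\|A(x_n)^{-1}\|\le1/(1-z)$, this yields (33). The right side of (33), divided by $e_n$, is nondecreasing in $e_n$, and by (32) it is less than one at $e_n=r$. Hence the iterates stay in $\overline U(0,r)$ and converge to $0$. ∎

**Remark 5.** Equality holds in (33) at positive points for $A(z)=1-z/R$ and $F(z)=z-z^2/(2R)+\int_0^{|z|}a$. So (32) is the exact condition for a guaranteed decrease of the error. We do not claim that it is necessary for convergence.

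For Newton's method the radius is $2/(3L)$, where $L=1/R$ is a center-Lipschitz constant on $U(x^*,R)$. The corresponding radii are $2/(3K)$ in Rheinboldt [12] and $2/(2L+K)$ in [1].

**Example 4.** For $F(x)=e^x-1$ we may take $R=\log2$. Theorem 4 gives Newton's method the radius $\frac23\log2=0.462\ldots$, for real or complex starting points. With the constants $K=e$ and $L=e-1$ used in [1], the two earlier formulas give $0.245\ldots$ and $0.324\ldots$.
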